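# Near-optimal error bounds for safe Bayesian optimization under log-concave noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safe Bayesian Optimization (BO) certifies actions through error bounds for a kernel surrogate. Under Gaussian noise, the right size of such a bound is the Gaussian Process (GP) posterior standard deviation. Under uniform, Gamma, or Beta noise, this quantity can be too large by a power of the sample size. We determine the optimal error under a GP prior, up to logarithmic factors, for every kernel, every fixed set of inputs, every test point, and every log-concave noise distribution. It is given by an expected GP posterior variance in which each label has its own random noise level. Our lower bound needs no Fisher information and loses only the constant $2/3$. A convex kernel regression problem attains it up to logarithms, with a computable error bound that also holds for all functions of bounded RKHS norm. As a consequence, we obtain the minimax error of linear regression with log-concave noise for every full-rank design.

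## I. INTRODUCTION

Safe BO tunes an unknown system while applying only actions that a surrogate model has certified [2], [3]. A certificate consists of a prediction and an error bound. The width of the bound therefore decides how much of the action space a dataset unlocks.

The standard bounds surround the GP mean [4], [5]. Molodchyk, Teutsch, and Faulwasser [1] sharpen them for fixed inputs using Wiener kernel regression [6], which describes the noise by its distribution and isolates its contribution to the error. They leave the treatment of general non-Gaussian noise open. Teutsch et al. [7] have since covered bounded, sub-exponential, and finite-variance noise for the same linear predictor. This raises a more basic question: if the noise distribution is known, how small can the error of *any* predictor be?

The variance does not answer it. From $n$ labels at one input with uniform noise, the mean has error of order $n^{-1/2}$ and the midrange has error of order $n^{-1}$. In kernel regression, however, inputs need not repeat, and the number of effective parameters can be comparable to the number of labels. The Fisher information may be infinite, and two-point lower bounds can be off by a polynomial factor.

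In this work, we answer the question for all log-concave noise distributions. Let $F$ be the distribution function of the noise $M_i$, and put

$$\ell=\frac{F(1-F)}{F'},\qquad \lambda_i=\ell(M_i).$$

With the usual Gram matrix $\mathbf K$ and kernel vector $\mathbf k(x)$, define the *random-scale variance*

$$\sigma_{\rm RS}^2(x)=\mathbb E\Big[k(x,x)-\mathbf k(x)^\top\big(\mathbf K+\operatorname{diag}(\lambda_1^2,\dots,\lambda_D^2)\big)^{-1}\mathbf k(x)\Big].\tag{1}$$

For a GP prior and $D$ labels, we prove

$$\tfrac23\,\sigma_{\rm RS}^2(x)\ \le\ \min_{\hat f}\ \mathbb E\big[(f(x)-\hat f(x))^2\big]\ \le\ C\ln^4(2D)\,\sigma_{\rm RS}^2(x),$$

where $C$ is universal. Thus log-concave noise is about as informative as Gaussian noise with *known* standard deviations $\lambda_i$, although the $\lambda_i$ are not observed. We prove a matching statement for probabilistic error bounds. The proposed bound is also valid for every function of bounded norm in the Reproducing Kernel Hilbert Space (RKHS). As in [1, Thm. 1] and [7], the inputs are fixed before their noise is drawn.

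Section II collects preliminaries, and Section III states the problem and reviews earlier work. Section IV contains the lower bound, the predictor, and their comparison. Section V works out examples, and Section VI concludes.

*Notation.* We write $\mathbb I_D=\{1,\dots,D\}$ and $\|V\|_{L^p}=(\mathbb E|V|^p)^{1/p}$. The Euclidean and RKHS norms are denoted by $\|\cdot\|$. Powers of vectors and inequalities between vectors are entrywise. The letters $c$ and $C$ denote positive universal constants.

## II. PRELIMINARIES

### A. Gaussian Processes with Unequal Noise Levels

Let $k$ be a kernel on a set $\mathcal X$, with RKHS $\mathcal H_k$. At fixed inputs $x_1,\dots,x_D$ we observe

$$y_i=f(x_i)+M_i,\qquad i\in\mathbb I_D .$$

For a test point $x$, put $\phi=k(\cdot,x)$ and $\phi_i=k(\cdot,x_i)$. We identify the span of these functions with a Euclidean space of dimension at most $D+1$.

For noise variances $v\in(0,\infty)^D$, let $H(v)=\mathbf I+\sum_i\phi_i\phi_i^\top/v_i$. The GP posterior variance has the equivalent forms

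$$\begin{aligned}\sigma^2(x;v)&=k(x,x)-\mathbf k(x)^\top(\mathbf K+\operatorname{diag}v)^{-1}\mathbf k(x)=\phi^\top H(v)^{-1}\phi\\&=\min_{q\in\mathbb R^D}\Big\{\big\|\phi-\textstyle\sum_iq_i\phi_i\big\|^2+\sum_iv_iq_i^2\Big\}.\end{aligned}\tag{2}$$

The minimizer is $q_i=\phi_i^\top H(v)^{-1}\phi/v_i$. If every $v_i$ equals the noise variance $\sigma_M^2$, then (2) is $\sigma_{\rm GP}^2(x)$, and the last sum at the minimizer is the Wiener kernel variance of [1], [6]. The last form shows that

$$v\le t\,v',\ \ t\ge1\quad\Longrightarrow\quad\sigma^2(x;v)\le t\,\sigma^2(x;v').\tag{3}$$

### B. The Local Scale of the Noise

**Assumption 1 (Noise).** The $M_i$ are i.i.d. with known distribution function $F$. Their density $F'$ is positive on an open interval and zero elsewhere. On this interval, $F'/F$ is nonincreasing and $F'/(1-F)$ is nondecreasing. □

These are the bi-log-concave distributions [12]. They include every log-concave density, in particular the Gaussian, Laplace, uniform, and exponential densities, and the Gamma and Beta densities with shape parameters at least one. Assumption 1 is in force throughout. We choose the unit of the labels so that $F'(m_0)=1/2$ at the median $m_0$.

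As in polynomial chaos [11], we express the noise through a standard random variable, here a logistic one:

$$M_i=T(\xi_i),\qquad T(\xi)=F^{-1}\big(1/(1+e^{-\xi})\big).$$

Let $G$ be the distribution function of $\lambda_i=\ell(M_i)$, and define

$$J(r)=\mathbb E\big[\max\{\lambda_1,r\}^{-2}\big],\qquad r>0 .$$

The function $J$ will play the role of Fisher information at resolution $r$.

**Lemma 1 (Local scale).**

a) $\min\{F,1-F\}\le\ell\le1$.

b) $T'=\ell\circ T$, and both $\ln T'$ and $\ell$ are 1-Lipschitz.

c) $G(\varepsilon s)\le2\varepsilon\,G(s)$ for all $\varepsilon,s\in(0,1]$.

d) $J(s)\le\max\{1,4r/s\}\,J(r)$ for all $s>0$ and $r\in(0,1]$. □

*Proof.* By assumption, $\ell/F$ is nonincreasing and $\ell/(1-F)$ is nondecreasing. Both equal one at $m_0$, which gives a). For $m<m'$, with $u=F(m)$ and $u'=F(m')$, the same monotonicity gives

$$\frac{1-u'}{1-u}\le\frac{\ell(m')}{\ell(m)}\le\frac{u'}{u}.\tag{4}$$

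In particular, $F'$ is continuous on the interval, and differentiation yields $T'=\ell\circ T$. The logistic coordinates of $m$ and $m'$ differ by $\ln\frac{u'}{u}+\ln\frac{1-u}{1-u'}$, so $\ln T'$ is 1-Lipschitz. Since $(\ln T')'=\ell'\circ T$ almost everywhere, b) follows.

For c), we may assume $\varepsilon\le1/2$. Suppose that $\ell(m)\le\varepsilon s$ and $u=F(m)\le1/2$. Then $u\le\varepsilon$ by a). By (4), $\ell\le s$ wherever $0<F<u/\varepsilon$. Hence $u\le\varepsilon G(s)$. The upper tail is symmetric, so $\ell\le\varepsilon s$ implies $\min\{F,1-F\}\le\varepsilon G(s)$. This proves c).

For d), we may assume $s<r$. By c) and $G(r)/r^2\le J(r)$,

$$J(s)=J(r)+\int_s^r\frac{2G(t)}{t^3}\,dt\le J(r)+\frac{4G(r)}{r^2}\Big(\frac rs-1\Big)\le\frac{4r}{s}J(r).\qquad∎$$

We extend $\ell$ beyond any finite endpoint of the interval by its limit there. It remains 1-Lipschitz with values in $[0,1]$.

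We also need two standard facts, which are derived in the Appendix.

**Lemma 2 (Gaussian and logistic calculus).**

a) If $g$ is a Lipschitz function of independent standard Gaussian and standard logistic variables, then for $p\ge2$,
$$\|g-\mathbb Eg\|_{L^p}\le(\sqrt2\,p+2)\,\big\|\,\|\nabla g\|\,\big\|_{L^p}.$$

b) For a bounded Lipschitz field $u(\xi)\in\mathbb R^D$, put $\nabla^*u=\sum_i\big(\tanh(\xi_i/2)\,u_i-\partial_iu_i\big)$. Then $\mathbb E[g\,\nabla^*u]=\mathbb E[u^\top\nabla g]$ for every bounded Lipschitz $g(\xi)$, and
$$\mathbb E(\nabla^*u)^2\le\tfrac12\,\mathbb E\|u\|^2+\mathbb E\textstyle\sum_j\|\partial_ju\|^2 .\qquad□$$

## III. PROBLEM STATEMENT: ERROR BOUNDS FOR SAFE BO

We consider the two usual models for the unknown function.

- **Setting (G).** The function $f$ is a zero-mean GP with kernel $k$, independent of the noise.
- **Setting (R).** The function $f\in\mathcal H_k$ is fixed, with $\|f\|\le1$. A general norm bound $B$ is handled by replacing $k$ with $B^2k$.

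In both settings, $f(x)=\phi^\top\theta$ and $f(x_i)=\phi_i^\top\theta$. The vector $\theta$ is standard Gaussian in (G), and it is fixed with $\|\theta\|\le1$ in (R). A *predictor* $\hat f(x)$ is any measurable, possibly randomized, function of the labels.

**Definition 1 (Error bound).** A number $\eta(x)$ that does not depend on the labels is a $\delta$-error bound for $\hat f$ at $x$ if

$$\mathbb P\big[|f(x)-\hat f(x)|\le\eta(x)\big]\ge1-\delta .$$

In (R), this is required for every $f$ in the unit ball. □

For the constraint $f(x)\le0$, safe BO admits an action when $\hat f(x)+\eta(x)\le0$. Whenever the bound holds, this admits every action with safety margin $2\eta(x)$. We seek the smallest $\eta(x)$ over all predictors.

**Remark 1 (Existing results).** For Gaussian noise, linear predictors are optimal in (G) and optimal up to a constant in (R) [13]. The non-Gaussian bounds of [7], [8] retain the GP mean, apart from a truncation of heavy-tailed labels in [7]. Foucart and Paouris [14] show that linear predictors remain near-optimal under log-concave noise if $f$ may be chosen after seeing the noise. In our settings it may not, and nonlinear predictors can do much better. Set-membership bounds [9], [10] use the support of the noise but not its independence.

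Fast rates under irregular noise are known asymptotically in fixed dimension [15], [16], for the Chebyshev estimator on classes of random designs [17], and for smoothness classes [18], [19]. Smoothed Fisher information governs scalar location estimation [20]. Self-consistent equations describe the limiting error for large i.i.d. random designs [21], [22]. We know of no earlier characterization for general kernels and inputs, even for uniform noise. Table I shows the gaps left by the standard approaches. □

**TABLE I.** Orders of magnitude for $d$ parameters, $n\ge d$ labels per parameter, and uniform noise (see Section V).

| Approach | Order |
|---|---|
| Error of the GP mean, used in [1], [4], [5], [7], [8] | $1/\sqrt n$ |
| Set-membership bound [9] | $\sqrt d/n$ |
| Two-point lower bound | $1/(n\sqrt d)$ |
| Optimal error, up to logarithms (Theorem 3) | $1/n$ |

## IV. MAIN RESULTS

We first bound the error of all predictors from below. We then construct a predictor and show that the two bounds agree up to logarithms. Throughout, $Z=\sigma(x;\lambda^2)$, so that $\sigma_{\rm RS}(x)=\|Z\|_{L^2}$.

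### A. A Lower Bound without Fisher Information

We begin with a technical result, a variant of a closure principle from reliability theory [23].

**Lemma 3 (Small values are rare).** Let $\lambda_1,\dots,\lambda_D$ be any i.i.d. variables in $(0,1]$ whose distribution function $G$ satisfies Lemma 1c). Let $\Theta\ge0$ be nondecreasing in each argument, with $\Theta(t\lambda)\le t\,\Theta(\lambda)$ for $t\ge1$. Then, for all $s>0$,

$$\mathbb P[\Theta(\lambda)\le s]\cdot\|\Theta(\lambda)\|_{L^2}\le3s .\qquad□$$

*Proof.* Put $\pi=\mathbb P[\Theta(\lambda)\le s]$ and assume $\pi>0$. Let $\lambda^{(n)}$ be the entrywise minimum of $n$ independent copies of $\lambda$. For $t\le1$,

$$\mathbb P[2n\lambda_i^{(n)}\le t]\le n\,G\big(t/(2n)\big)\le G(t).$$

Hence $2n\lambda^{(n)}$ stochastically dominates $\lambda$, and

$$\mathbb P[\Theta(\lambda)>2ns]\le\mathbb P[\Theta(\lambda^{(n)})>s]\le(1-\pi)^n .$$

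So $\Theta(\lambda)/(2s)$ is dominated by a geometric variable with second moment at most $2/\pi^2$. This gives $\pi\,\|\Theta(\lambda)\|_{L^2}\le\sqrt8\,s$. ∎

By (3), the lemma applies to any GP posterior standard deviation, viewed as a function of the noise standard deviations.

**Theorem 1 (Random-scale lower bound).** In setting (G), every predictor satisfies

$$\mathbb E\big[(f(x)-\hat f(x))^2\big]\ge\tfrac23\,\sigma_{\rm RS}^2(x).$$

Moreover, every $\delta$-error bound with $\delta\le1/4$ satisfies $\eta(x)\ge\sigma_{\rm RS}(x)/180$. □

*Proof.* Assume $\sigma_{\rm RS}(x)>0$. We construct a direction in $(\theta,\xi)$-space that changes $f(x)$ and leaves all labels unchanged.

*Step 1: The direction.* Put

$$H=H(\lambda^2),\qquad w=H^{-1}\phi,\qquad u_i=\phi_i^\top w/\lambda_i .$$

These quantities depend on $\xi$ only, and

$$\|w\|^2+\|u\|^2=\phi^\top w=Z^2\le k(x,x).\tag{5}$$

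The derivative of $y_i=\phi_i^\top\theta+T(\xi_i)$ in the direction $(w,-u)$ is $\phi_i^\top w-\lambda_iu_i=0$. The derivative of $f(x)$ is $Z^2$.

*Step 2: Its score.* Define the matrix $P$ by $P_{ij}=\phi_i^\top H^{-1}\phi_j/(\lambda_i\lambda_j)$. It satisfies $0\preceq P\preceq\mathbf I$. Let $a_j=\partial_j\ln\lambda_j$, so that $|a_j|\le1$ by Lemma 1b). From $\partial_jH=-2a_j\lambda_j^{-2}\phi_j\phi_j^\top$ we get, almost everywhere,

$$\partial_ju_i=a_j\,u_j\,(2P-\mathbf I)_{ij}.$$

The columns of $2P-\mathbf I$ have norm at most one. Hence $\sum_j\|\partial_ju\|^2\le\|u\|^2$, and $u$ is bounded and Lipschitz.

Put $S=\theta^\top w-\nabla^*u$. Since $\theta$ is standard Gaussian and independent of $\xi$, Lemma 2b) and (5) give

$$\mathbb ES^2=\mathbb E\|w\|^2+\mathbb E(\nabla^*u)^2\le\mathbb E\|w\|^2+\tfrac32\,\mathbb E\|u\|^2\le\tfrac32\,\sigma_{\rm RS}^2(x).\tag{6}$$

*Step 3: Integration by parts.* Let $e=f(x)-\hat f(x)$, and let $\chi$ be a $C^1$ function with $\chi$ and $\chi'$ bounded. Suppose first that $\hat f(x)$ is a smooth, compactly supported function of the labels. Integration by parts in $\theta$ and $\xi$, together with Step 1, gives

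$$\mathbb E[\chi(e)\,S]=\mathbb E[\chi'(e)\,Z^2].\tag{7}$$

Every measurable predictor is a limit in probability of such predictors, so (7) holds for it by dominated convergence. For a randomized predictor, we condition on its randomness.

If $\mathbb Ee^2<\infty$, let $\chi$ tend to the identity with $\chi(0)=0$, $|\chi'|\le1$, and $\chi'\to1$. Then $\sigma_{\rm RS}^2(x)=\mathbb E[eS]$. The Cauchy–Schwarz inequality and (6) prove the first claim.

For the second claim, take $\chi$ nondecreasing, with $\chi'=1$ on $[-\eta(x),\eta(x)]$ and $\sup|\chi|$ arbitrarily close to $\eta(x)$. Then (6) and (7) yield

$$\mathbb E\big[Z^2\,\mathbf 1\{|e|\le\eta(x)\}\big]\le\sqrt{3/2}\;\eta(x)\,\sigma_{\rm RS}(x).$$

By Lemma 3, $Z>\sigma_{\rm RS}(x)/6$ with probability at least $1/2$. The left side is therefore at least $\sigma_{\rm RS}^2(x)/144$, and $144\sqrt{3/2}<180$. ∎

**Remark 2 (Origin of the argument).** Integration by parts against a weight underlies the Bayesian Cramér–Rao bounds of [24]. Our direction depends on the noise. This places the expectation in (1) outside the matrix inverse, so the bound stays informative when $\mathbb E\lambda_i^{-2}=\infty$. The derivative estimate in Step 2 resembles the strong self-concordance of the logarithmic barrier [25]. □

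### B. A Predictor and Its Error Bound

Fix $p\ge\ln(8D)$, and put $\beta=33p$ and $r_0=1/(4D)$. Write $[t]=\min\{1,\max\{r_0,t\}\}$. Choose radii $r_1,\dots,r_D$ that satisfy the *self-consistency equations*

$$r_i=\big[\,2\beta\,\sigma_{\rm SC}(x_i)\,\big],\qquad\sigma_{\rm SC}(x)=\sigma\Big(x;\ \tfrac1{J(r_1)},\dots,\tfrac1{J(r_D)}\Big).\tag{8}$$

The right side of the first equation is a continuous, nondecreasing self-map of $[r_0,1]^D$. Iterating it from $(1,\dots,1)$ therefore gives a decreasing sequence that converges to a solution. Each step is a GP variance computation, and no labels are needed. For uniform noise, $J(r)$ has order $1/r$, and this is a regularized form of the iteration for $\ell_1$ Lewis weights [26].

Define convex losses by

$$\rho_i''(m)=\max\{\ell(m),r_i\}^{-2},\qquad\rho_i(m_0)=\rho_i'(m_0)=0 .$$

The proposed predictor is

$$\hat f=\arg\min_{g\in\mathcal H_k}\ \sum_{i=1}^D\rho_i\big(y_i-g(x_i)\big)+\tfrac12\|g\|^2+\langle b,g\rangle .\tag{9}$$

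The offset $b\in\operatorname{span}\{\phi_i\}$ corrects for asymmetric noise. The minimizer lies in the same span, so (9) is a convex program in at most $D$ variables. If $r_i=1$, then $\rho_i$ is quadratic.

To define $b$, consider

$$\begin{aligned}Q_b(h;\theta,m)&=\textstyle\sum_i\rho_i(m_i-\phi_i^\top h)+\tfrac12\|\theta+h\|^2+b^\top h,\\ \mathcal C&=\{h:\ |\phi_i^\top h|\le r_i/2\ \text{ for all $i$ with } r_i<1\}.\end{aligned}$$

Let $h_b(\theta,m)$ be the minimizer of $Q_b$ over $\mathcal C$. Let $\theta^\circ=\theta$ in (G) and $\theta^\circ=0$ in (R). We choose $b$ to maximize the concave function

$$\Psi(b)=\mathbb E\,\min_{h\in\mathcal C}Q_b(h;\theta^\circ,M).$$

This function is finite, because $M$ has finite moments and the losses grow at most quadratically. Since $\mathcal C$ contains a ball around zero, $\Psi(b)\to-\infty$ as $\|b\|\to\infty$, so a maximizer exists.

The gradient of $\Psi$ is the projection of $\mathbb Eh_b(\theta^\circ,M)$ onto $\operatorname{span}\{\phi_i\}$. The remaining component of $h_b$ equals that of $-\theta^\circ$. Hence $b$ can be chosen independently of the test point, and

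$$\mathbb E\,h_b(\theta^\circ,M)=0.\tag{10}$$

The offset does not depend on the labels or on the unknown function. For symmetric noise, $\Psi$ is even and we take $b=0$.

**Theorem 2 (Self-consistent error bound).** In both (G) and (R), and for every finite set $\mathcal X_0\subseteq\mathcal X$, the predictor (9) satisfies

$$|f(x)-\hat f(x)|\le\eta_{\rm SC}(x):=\beta\,\sigma_{\rm SC}(x)\qquad\text{for all }x\in\mathcal X_0$$

with probability at least $1-(D+|\mathcal X_0|)\,e^{-p}$. □

*Proof.* Substituting $g=\theta+h$ in (9) shows that $\hat f(x)-f(x)=\phi^\top h$, where $h$ is the unconstrained minimizer of $Q_b(\cdot\,;\theta,M)$. We show that the constrained minimizer $h_b$ concentrates so strongly that its constraints are inactive.

*Step 1: Sensitivity.* Let $h=h_b(\theta,m)$ and $h'=h_b(\theta',m')$. Write $z_i=\phi_i^\top h$ and $z_i'=\phi_i^\top h'$, and denote differences by $\Delta$. Adding the two first-order optimality inequalities gives

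$$\|\Delta h\|^2+\sum_id_i(\Delta z_i)^2\le-\Delta\theta^\top\Delta h+\sum_id_i\,\Delta m_i\,\Delta z_i ,$$

where $d_i$ is the value of $\rho_i''$ at a point between $m_i-z_i$ and $m_i'-z_i'$. Two applications of the Cauchy–Schwarz inequality yield

$$|\phi^\top\Delta h|\le\sigma(x;d^{-1})\Big(\|\Delta\theta\|^2+\sum_id_i(\Delta m_i)^2\Big)^{1/2}.\tag{11}$$

Since $d_i\le r_0^{-2}$ and $T'\le1$, the function $\phi^\top h_b$ is Lipschitz in $(\theta,\xi)$.

Put $s_i=\max\{\lambda_i,r_i\}$ and $W=\sigma(x;s^2)$. Because $\ell$ is 1-Lipschitz,

$$s_i/2\le\rho_i''(t)^{-1/2}\le3s_i/2\qquad\text{whenever }|t-M_i|\le r_i/2 .$$

If $r_i=1$, this holds for all $t$. Now let the increments in (11) tend to zero at $m=M$. In the limit, $\sigma(x;d^{-1})\le\frac32W$ and $d_i\,T'(\xi_i)^2\le4$. Hence

$$\big\|\nabla_{(\theta,\xi)}\,\phi^\top h_b\big\|\le3W\qquad\text{almost everywhere}.\tag{12}$$

The same bound holds for the gradient in $\xi$ at any fixed $\theta$. Taking $m=m'=M$ in (11) also gives

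$$|\phi^\top h_b(\theta,M)-\phi^\top h_b(\theta^\circ,M)|\le\tfrac32W\,\|\theta-\theta^\circ\|\le\tfrac32W.\tag{13}$$

*Step 2: Moments of $W$.* Let $V=\mathbb E\,H(s^2)=\mathbf I+\sum_iJ(r_i)\phi_i\phi_i^\top$, so that $\sigma_{\rm SC}^2(x)=\phi^\top V^{-1}\phi$.

We use the matrix Chernoff inequality [27] in the following form. Suppose independent positive semidefinite $N\times N$ matrices have norm at most $R$, and their sum has mean $\mathbf I$. Then the smallest eigenvalue of the sum is below $1/2$ with probability at most $Ne^{-1/(8R)}$.

Apply this to $V^{-1/2}H(s^2)V^{-1/2}$. Only the summands with $r_i<1$ are random. By (8), each of them has norm at most $\sigma_{\rm SC}^2(x_i)/r_i^2\le1/(4\beta^2)$. The deterministic part can be split into equally small pieces. Thus $W\le\sqrt2\,\sigma_{\rm SC}(x)$ outside an event of probability at most $(D+1)e^{-\beta^2/2}$.

By (3), we always have $W\le4D\,\sigma_{\rm SC}(x)$. Since $8D\le e^p$ and $\beta=33p$,

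$$\|W\|_{L^p}\le\Big(\sqrt2+4D\,(D+1)^{1/p}e^{-\beta^2/(2p)}\Big)\sigma_{\rm SC}(x)\le\tfrac32\,\sigma_{\rm SC}(x).$$

*Step 3: The constraints are inactive.* Combine (10), (12), (13), and Lemma 2a). For $2\le p'\le p$,

$$\|\phi^\top h_b(\theta,M)\|_{L^{p'}}\le\tfrac32\Big(3(\sqrt2\,p'+2)+\tfrac32\Big)\sigma_{\rm SC}(x)\le12\,p'\,\sigma_{\rm SC}(x).\tag{14}$$

By Markov's inequality, $|\phi^\top h_b(\theta,M)|$ exceeds $32.7\,p\,\sigma_{\rm SC}(x)$ with probability at most $e^{-p}$. Apply this to the $D$ inputs and to the points of $\mathcal X_0$. Outside the exceptional events, $|\phi_i^\top h_b|<r_i/2$ whenever $r_i<1$. Then $h_b$ lies in the interior of $\mathcal C$, and by convexity it is the unconstrained minimizer. ∎

**Remark 3 (Coupling of the two uncertainties).** Lemma 1a) implies $F'\le1$, and hence $\sigma_M^2\ge1/12$. Since $J(r_i)\ge1$, we always have $\sigma_{\rm SC}\le\sqrt{12}\,\sigma_{\rm GP}$. The effective noise variance $1/J(r_i)$ of a label decreases as the uncertainty about $f(x_i)$ decreases. Aleatoric and epistemic uncertainty, which [1], [6] separate for the linear predictor, are here coupled through (8). □

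### C. Tightness

It remains to compare $\sigma_{\rm SC}$ with $\sigma_{\rm RS}$. Jensen's inequality alone does not suffice, because $\mathbb E\lambda_i^{-2}$ may be infinite. We instead leave out one label at a time, a device used for random designs in [21].

**Lemma 4 (Variance comparison).** Every solution of (8) satisfies

$$\sigma_{\rm SC}(x)\le2100\,\beta\ln(4D)\,\sigma_{\rm RS}(x)\qquad\text{for all }x\in\mathcal X.\qquad□$$

*Proof. Step 1: Truncation.* Put $L=\ln(4D)$, $\mu_i=\max\{\lambda_i,r_0\}$, and $\tilde\sigma^2(x)=\mathbb E\,\sigma^2(x;\mu^2)$. The distribution of $\mu_i$ still satisfies Lemma 1c).

Since $G(r_0)\le2r_0$, the event $\{\lambda=\mu\}$ has probability at least $1/2$. Its indicator and $\sigma^2(x;\mu^2)$ are nondecreasing functions of the independent variables $\lambda_i$. By Harris' inequality they are nonnegatively correlated, so

$$\sigma_{\rm RS}^2(x)\ge\tfrac12\,\tilde\sigma^2(x).\tag{15}$$

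Let $\kappa\ge1$ be the smallest number with $\sigma_{\rm SC}\le\kappa\,\tilde\sigma$ on $\mathcal X$. It is finite by (3). We show that $\kappa\le1428\,\beta L$.

*Step 2: Leaving out one label.* Let $q$ be the random minimizer in (2) for $v=\mu^2$. Let $H_i$ be $H(\mu^2)$ without its $i$-th summand. The Sherman–Morrison formula gives

$$q_i=\frac{\gamma_i}{\mu_i^2+\tau_i^2},\qquad\gamma_i=\phi_i^\top H_i^{-1}\phi,\qquad\tau_i^2=\phi_i^\top H_i^{-1}\phi_i .$$

The pair $(\gamma_i,\tau_i)$ is independent of $\mu_i$. Define

$$A_1(t)=\mathbb E\frac1{\mu_1^2+t^2},\qquad A_2(t)=\mathbb E\frac{\mu_1^2}{(\mu_1^2+t^2)^2}.$$

Then $\mathbb Eq_i=\mathbb E[\gamma_iA_1(\tau_i)]$ and $\mathbb E[\mu_i^2q_i^2]=\mathbb E[\gamma_i^2A_2(\tau_i)]$. By the Cauchy–Schwarz inequality,

$$(\mathbb Eq_i)^2\le\mathbb E[\mu_i^2q_i^2]\cdot\mathbb E\,\frac{A_1(\tau_i)^2}{A_2(\tau_i)}.\tag{16}$$

*Step 3: A scalar estimate.* We claim that

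$$A_1(t)^2/A_2(t)\le51\,J([t])\qquad\text{for all }t\ge0.\tag{17}$$

Let $0<t\le1$. By Lemma 1c), $\mathbb P[\mu_1\le t/4]\le\mathbb P[t/4<\mu_1\le t]$. On $\{\mu_1\le t\}$, the integrand of $A_1$ varies by a factor of at most two. Hence the event $\{\mu_1>t/4\}$ contributes at least one third of $A_1(t)$. On this event, $\mu_1^2/(\mu_1^2+t^2)\ge1/17$. Thus $A_1(t)\le51A_2(t)$. Since also $A_1(t)\le J([t])$, the claim follows, and it extends to $t=0$ by continuity.

Let $t>1$. Lemma 1a) gives $\mathbb E\mu_1^2\ge1/12$. Therefore $A_2(t)\ge1/(48t^4)$, while $A_1(t)\le t^{-2}$ and $J(1)=1$. This proves (17).

*Step 4: Averaging over $\tau_i$.* By Lemma 1d),

$$J([\tau_i])\le4J(r_i)\max\Big\{1,\frac{r_i}{[\tau_i]}\Big\}=4J(r_i)\Big(1+r_i\int_{r_0}^{r_i}\mathbf 1\{\tau_i\le t\}\,\frac{dt}{t^2}\Big).$$

If $r_i=r_0$, the integral vanishes. Otherwise, (8) gives

$$r_i\le2\beta\,\sigma_{\rm SC}(x_i)\le2\beta\kappa\,\tilde\sigma(x_i)\le2\beta\kappa\,\|\tau_i\|_{L^2},$$

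because removing a label increases the posterior variance. Lemma 3, applied to $\tau_i$, then yields $r_i\,\mathbb P[\tau_i\le t]\le6\beta\kappa t$. In both cases,

$$\mathbb EJ([\tau_i])\le4(1+6\beta\kappa L)\,J(r_i)\le28\,\beta\kappa L\,J(r_i).$$

*Step 5: Closing the loop.* Put $\Gamma=1428\,\beta\kappa L$ and $\bar q=\mathbb Eq$. Steps 2–4 show that $\mathbb E[\mu_i^2q_i^2]\ge\bar q_i^2/(\Gamma J(r_i))$. By (2) and Jensen's inequality,

$$\tilde\sigma^2(x)\ge\Big\|\phi-\sum_i\bar q_i\phi_i\Big\|^2+\sum_i\frac{\bar q_i^2}{\Gamma J(r_i)}\ge\frac{\sigma_{\rm SC}^2(x)}{\Gamma}.$$

This holds for every $x$. The minimality of $\kappa$ gives $\kappa^2\le\Gamma$, that is, $\kappa\le1428\,\beta L$. Together with (15), this proves the lemma. ∎

**Theorem 3 (Optimality).** In setting (G), the following holds for every kernel, all inputs, every test point, and every noise distribution satisfying Assumption 1.

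a) Let $\delta\le1/4$ and $p=\ln(8D/\delta)$. Then $\eta_{\rm SC}(x)$ is a $\delta$-error bound for (9), and every $\delta$-error bound $\eta(x)$ of every predictor satisfies
$$\eta_{\rm SC}(x)\le C\ln^3(8D/\delta)\;\eta(x).$$

b) The minimum mean squared error at $x$ lies between $\frac23\,\sigma_{\rm RS}^2(x)$ and $C\ln^4(2D)\,\sigma_{\rm RS}^2(x)$. □

*Proof.* Part a) follows from Theorem 2, Lemma 4, and Theorem 1. The lower bound in b) is part of Theorem 1.

For the upper bound, take $p=5\ln(2D)$. Let $f'$ be a conditionally independent copy of $f$ given the labels. The minimum mean squared error equals $\frac12\,\mathbb E(f(x)-f'(x))^2$.

Let $\mathcal A$ be the event that the constraints in $\mathcal C$ are inactive for both $f$ and $f'$. The proof of Theorem 2 gives $\mathbb P[\mathcal A^c]\le2De^{-p}=(2D)^{-4}$. On $\mathcal A$, we compare both function values with $\hat f(x)$. By (14) with $p'=2$,

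$$\|(f(x)-f'(x))\,\mathbf 1_{\mathcal A}\|_{L^2}\le48\,\sigma_{\rm SC}(x).$$

On $\mathcal A^c$, we compare them with $\sum_iq_i(y_i-\mathbb EM_i)$, where $q$ minimizes (2) for $v=\mathbf 1$. The error of this predictor is centered. Its gradient in $(\theta,\xi)$ has norm at most $\sigma(x;\mathbf 1)\le4D\,\sigma_{\rm SC}(x)$. By Lemma 2a), its $L^4$ norm is at most $32D\,\sigma_{\rm SC}(x)$. Hölder's inequality gives

$$\|(f(x)-f'(x))\,\mathbf 1_{\mathcal A^c}\|_{L^2}\le32\,\sigma_{\rm SC}(x).$$

Lemma 4 completes the proof. ∎

**Remark 4 (A case without logarithms).** Suppose that $F'=e^{-U}$ with $U''\ge c_0/\ell^2$ for some $c_0\in(0,1]$. This holds for every Beta distribution with both shape parameters above one. The Hessian of the negative log-posterior of $\theta$ then dominates $c_0H(\lambda^2)$. The Brascamp–Lieb inequality [28] bounds the posterior covariance by the posterior mean of the inverse Hessian. The minimum mean squared error therefore lies between $\frac23\,\sigma_{\rm RS}^2(x)$ and $\sigma_{\rm RS}^2(x)/c_0$. □

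Theorem 1 also yields minimax lower bounds over the RKHS ball.

**Corollary 1 (Minimax optimality).** In setting (R), let $\eta(x)$ be a $\delta$-error bound of any predictor, with $\delta\le1/8$ and $k(x,x)>0$.

a) Suppose that $\mathcal H_k$ has finite dimension $d$ and $\sum_i\phi_i\phi_i^\top\succeq d\,\mathbf I$ on $\mathcal H_k$. Then $\eta(x)\ge\sigma_{\rm RS}(x)/540$. Hence the conclusion of Theorem 3a) holds in (R).

b) For any kernel, let $q$ minimize (2) for $v_i=1/J(r_i)$, and put $\Lambda=\sum_ir_i|q_i|/\sigma_{\rm SC}(x)$. Then $\eta(x)\ge c\,\sigma_{\rm SC}(x)/(1+\Lambda)$. □

*Proof.* A Gaussian prior on $\mathcal H_k$ with $\mathbb E\|f\|^2\le1/8$ gives the unit ball probability at least $7/8$. So $\eta(x)$ is a $1/4$-error bound under any such prior, and Theorem 1 applies.

For a), use the prior with kernel $k/(8d)$. Since $\lambda_i\le1$, we have $8d\,\mathbf I+\sum_i\phi_i\phi_i^\top/\lambda_i^2\preceq9H(\lambda^2)$. The random-scale variance of this prior is therefore at least $\sigma_{\rm RS}^2(x)/9$.

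For b), put $g=V^{-1}\phi/\sigma_{\rm SC}(x)$ and $g_i=\phi_i^\top g$, with $V$ as in the proof of Theorem 2. Then

$$\|g\|^2+\sum_iJ(r_i)g_i^2=1,\qquad\phi^\top g=\sigma_{\rm SC}(x),\qquad q_i=J(r_i)\,g_i\,\sigma_{\rm SC}(x).$$

Use the prior $f=\zeta g/\sqrt8$, where $\zeta$ is standard Gaussian. Its random-scale variance is

$$\sigma_{\rm SC}^2(x)\ \mathbb E\Big[\Big(8+\sum_ig_i^2/\lambda_i^2\Big)^{-1}\Big].$$

For $t=2+8\Lambda$, Lemma 1d) gives

$$\mathbb E\sum_i\min\{g_i^2/\lambda_i^2,\,t^2\}=\sum_{i:\,g_i\ne0}g_i^2\,J(|g_i|/t)\le1+4t\Lambda\le t^2/2 .$$

Thus $\sum_ig_i^2/\lambda_i^2<t^2$ with probability at least $1/2$. The random-scale variance is at least $\sigma_{\rm SC}^2(x)/(6t^2)$, which proves b). ∎

**Remark 5 (Scope of Corollary 1).** For a ball of radius $B$, the condition in a) reads $B^2\sum_i\phi_i\phi_i^\top\succeq d\,\mathbf I$. Every full-rank design satisfies it for large $B$. Part a) therefore determines the minimax error of linear regression, up to logarithms, for every linear functional and every ratio of $d$ to $D$.

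Part b) gives optimality up to logarithms in infinite dimension whenever $r_i\le C\eta_{\rm SC}(x)$ for all $i$ and $\sum_i|q_i|$ is polylogarithmic.

Some condition is needed in (R). Take orthonormal $\phi_i$, the test vector $\phi=D^{-1/2}\sum_i\phi_i$, and uniform noise on $[-1,1]$. Rounding $y_i$ to the nearest even integer estimates $\theta_i$ without bias and with variance at most $2|\theta_i|$. This gives mean squared error at most $2/\sqrt D$ on the unit ball, whereas $\sigma_{\rm RS}^2(x)\ge1/24$. □

### D. Safe Regions

Theorem 2 can be used in safe BO by collecting the data in batches. Consider setting (R) with finite $\mathcal X$, and let $\mathcal S_0$ be a nonempty set of known safe actions. In round $j$:

1. Choose $D_j$ inputs in $\mathcal S_{j-1}$, using any acquisition rule based on earlier rounds.
2. Compute $\hat f_j$ and $\eta_{{\rm SC},j}$ from this batch alone, with $p_j=\ln\big(8j^2(D_j+|\mathcal X|)/\delta\big)$.
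3. Set $\mathcal S_j=\mathcal S_{j-1}\cup\{x:\ \hat f_j(x)+\eta_{{\rm SC},j}(x)\le0\}$.

**Lemma 5 (Safe region).** With probability at least $1-\delta$, for all $j\ge1$,

$$\{x:\ f(x)\le-2\eta_{{\rm SC},j}(x)\}\ \subseteq\ \mathcal S_j\ \subseteq\ \{x:\ f(x)\le0\}.\qquad□$$

*Proof.* Conditionally on the earlier rounds, the inputs of round $j$ are fixed. By Theorem 2, the bound of that round fails somewhere on $\mathcal X$ with probability at most $\delta/(8j^2)$. These probabilities sum to less than $\delta$. If no bound fails, both inclusions follow from the update rule. ∎

## V. EXAMPLES

For uniform noise on $[-1,1]$, the local scale is $\ell(m)=(1-m^2)/2$, so $G(s)\asymp s$. For Gamma noise with shape $\alpha\in[1,2)$, we have $G(s)\asymp s^\alpha$. In both cases $J(r)\asymp r^{\alpha-2}$ on $(0,1]$, with $\alpha=1$ for uniform noise. Here $\asymp$ hides constants that depend only on the parameters of the noise and the kernel.

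*Finitely many features.* Let the $\phi_i$ be unit vectors in $\mathbb R^d$ with $\sum_i\phi_i\phi_i^\top=n\mathbf I$, where $n=D/d$. Let $\|\phi\|=1$. The inputs need not repeat. The iteration for (8) keeps all radii equal, and its limit satisfies

$$r=\Big[\,2\beta\big(1+nJ(r)\big)^{-1/2}\Big].$$

For $n\ge4\beta^2$, this gives

$$\eta_{\rm SC}(x)\asymp\big(\beta^2d/D\big)^{1/\alpha},\qquad\text{whereas}\qquad\sigma_{\rm GP}(x)\asymp(d/D)^{1/2}.$$

Under uniform noise, a safety margin $\varepsilon$ is thus certified with about $d/\varepsilon$ labels, up to logarithms. The Wiener kernel bound of [1] requires about $d/\varepsilon^2$.

Table I refers to the special case in which each of $d$ orthonormal features is observed $n\ge d$ times and $\phi=d^{-1/2}(1,\dots,1)^\top$. At $f=0$, the parameters consistent with the labels form a box whose sides have expected length $4/(n+1)$. The set-membership interval therefore has width of order $\sqrt d/n$. Two parameters that differ by $h$ are hard to distinguish only if $n\sum_j|h_j|$ is bounded. Two-point arguments therefore give only $1/(n\sqrt d)$.

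*Sobolev kernels.* Consider a stationary periodic kernel on $[0,1)$ with Fourier coefficients of order $(1+|j|)^{-2\nu-1}$, and equispaced inputs. Diagonalizing $\mathbf K$ gives $\sigma^2(x_i;v\mathbf 1)\asymp(v/D)^{2\nu/(2\nu+1)}$ for $D^{-2\nu}\le v\le1$. Up to logarithms, (8) then yields the error $D^{-\nu/(\alpha\nu+1)}$ at the inputs. This agrees with the known rate for Hölder regression under one-sided irregular noise [18]. The GP mean has rate $D^{-\nu/(2\nu+1)}$.

## VI. CONCLUSIONS

We determined, up to logarithmic factors, how much kernel regression can gain from knowing a log-concave noise distribution. Under a GP prior, the optimal error is given by the random-scale variance (1), for every kernel and every set of inputs. A convex program attains it, and its error bound is a GP posterior standard deviation with self-consistent noise variances. The bound holds on the whole RKHS ball and is minimax there, up to logarithms, under the conditions of Corollary 1 and Remark 5.

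Our constants are not optimized, so the proved gain concerns rates rather than small datasets. We leave open whether the logarithms in Theorem 3b) can always be removed, what the minimax error over a general RKHS ball is, and how to pool adaptively chosen batches.

## APPENDIX

### Proof of Lemma 2

a) The standard logistic distribution satisfies the Poincaré inequality $\mathbb V[g]\le4\,\mathbb E[(g')^2]$ [29]. The standard Gaussian distribution satisfies it with constant one. By tensorization, $\mathbb V[g]\le4\,\mathbb E\|\nabla g\|^2$ for their products.

Shift $g$ so that zero is a median. The function $g_+^{p/2}$ vanishes with probability at least $1/2$, so its second moment is at most twice its variance. Hence

$$\mathbb Eg_+^p\le2p^2\,\mathbb E\big[|g|^{p-2}\|\nabla g\|^2\,\mathbf 1\{g>0\}\big].$$

Add the same inequality for $-g$ and apply Hölder's inequality. This gives $\|g\|_{L^p}\le\sqrt2\,p\,\big\|\,\|\nabla g\|\,\big\|_{L^p}$. The mean differs from a median by at most the standard deviation, so $|\mathbb Eg|\le2\,\big\|\,\|\nabla g\|\,\big\|_{L^2}$. The claim follows.

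b) The logistic density has logarithmic derivative $-\tanh(\xi/2)$. The first identity is therefore integration by parts. For smooth $u$ with bounded derivatives,

$$\partial_j\nabla^*u=\tfrac12\cosh^{-2}(\xi_j/2)\,u_j+\nabla^*(\partial_ju).$$

Applying the first identity twice gives

$$\mathbb E(\nabla^*u)^2=\tfrac12\,\mathbb E\sum_j\cosh^{-2}(\xi_j/2)\,u_j^2+\mathbb E\sum_{i,j}\partial_iu_j\,\partial_ju_i .$$

The Cauchy–Schwarz inequality bounds the last sum by $\sum_j\|\partial_ju\|^2$. The case of bounded Lipschitz $u$ follows by mollification and dominated convergence. ∎

## REFERENCES

[1] O. Molodchyk, J. Teutsch, and T. Faulwasser, "Towards safe Bayesian optimization with Wiener kernel regression," arXiv:2411.02253, 2024.

[2] Y. Sui, A. Gotovos, J. Burdick, and A. Krause, "Safe exploration for optimization with Gaussian processes," *ICML*, 2015.

[3] C. Fiedler, J. Menn, L. Kreisköther, and S. Trimpe, "On safety in safe Bayesian optimization," arXiv:2403.12948, 2024.

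[4] Y. Abbasi-Yadkori, "Online learning for linearly parametrized control problems," Ph.D. thesis, University of Alberta, 2012.

[5] C. Fiedler, C. W. Scherer, and S. Trimpe, "Practical and rigorous uncertainty bounds for Gaussian process regression," *AAAI*, 2021.

[6] T. Faulwasser and O. Molodchyk, "Wiener chaos in kernel regression: Towards untangling aleatoric and epistemic uncertainty," *Symposium on Systems Theory in Data and Optimization*, 2024.

[7] J. Teutsch, O. Molodchyk, M. Leibold, T. Faulwasser, and A. Lederer, "On uniform error bounds for kernel regression under non-Gaussian noise," arXiv:2605.09757, 2026.

[8] R. Reed, L. Laurenti, and M. Lahijanian, "Error bounds for Gaussian process regression under bounded support noise with applications to safety certification," *AAAI*, 2025.

[9] P. Scharnhorst, E. T. Maddalena, Y. Jiang, and C. N. Jones, "Robust uncertainty bounds in reproducing kernel Hilbert spaces: A convex optimization approach," *IEEE Trans. Automat. Control*, 2023.

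[10] A. Lahr, A. Scampicchio, J. Köhler, and M. N. Zeilinger, "Optimal uncertainty bounds for multivariate kernel regression under bounded noise: A Gaussian process-based dual function," arXiv:2603.16481, 2026.

[11] D. Xiu and G. E. Karniadakis, "The Wiener–Askey polynomial chaos for stochastic differential equations," *SIAM J. Sci. Comput.*, 2002.

[12] L. Dümbgen, P. Kolesnyk, and R. A. Wilke, "Bi-log-concave distribution functions," *J. Statist. Plann. Inference*, 2017.

[13] D. L. Donoho, "Statistical estimation and optimal recovery," *Ann. Statist.*, 1994.

[14] S. Foucart and G. Paouris, "Near-optimal estimation of linear functionals with log-concave observation errors," arXiv:2301.07228, 2023.

[15] R. L. Smith, "Nonregular regression," *Biometrika*, 1994.

[16] V. Chernozhukov and H. Hong, "Likelihood estimation and inference in a class of nonregular econometric models," *Econometrica*, 2004.

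[17] Y. Yi and M. Neykov, "Non-asymptotic bounds for the $\ell_\infty$ estimator in linear regression with uniform noise," *Bernoulli*, 2024.

[18] M. Jirak, A. Meister, and M. Reiß, "Adaptive function estimation in nonparametric regression with one-sided errors," *Ann. Statist.*, 2014.

[19] M. Reiß and L. Selk, "Efficient estimation of functionals in nonparametric boundary models," *Bernoulli*, 2017.

[20] S. Gupta, J. C. H. Lee, E. Price, and P. Valiant, "Finite-sample maximum likelihood estimation of location," *NeurIPS*, 2022.

[21] N. El Karoui, D. Bean, P. J. Bickel, C. Lim, and B. Yu, "On robust regression with high-dimensional predictors," *PNAS*, 2013.

[22] J. Barbier, F. Krzakala, N. Macris, L. Miolane, and L. Zdeborová, "Optimal errors and phase transitions in high-dimensional generalized linear models," *PNAS*, 2019.

[23] Z. W. Birnbaum, J. D. Esary, and A. W. Marshall, "A stochastic characterization of wear-out for components and systems," *Ann. Math. Statist.*, 1966.

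[24] B. Z. Bobrovsky, E. Mayer-Wolf, and M. Zakai, "Some classes of global Cramér–Rao bounds," *Ann. Statist.*, 1987.

[25] A. Laddha, Y. T. Lee, and S. Vempala, "Strong self-concordance and sampling," *STOC*, 2020.

[26] M. B. Cohen and R. Peng, "$\ell_p$ row sampling by Lewis weights," *STOC*, 2015.

[27] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, 2012.

[28] H. J. Brascamp and E. H. Lieb, "On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation," *J. Funct. Anal.*, 1976.

[29] F. Barthe, C. Bianchini, and A. Colesanti, "Isoperimetry and stability of hyperplanes for product probability measures," *Ann. Mat. Pura Appl.*, 2013.
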